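# A short proof of the normal approximation for a unit-root test based on sample autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Cheng & Yao (2022) test stationarity against a unit root by comparing the squared sample autocovariances of the two halves of a time series. Their main theorem is a normal approximation for this comparison under the null hypothesis. We give a short proof of it. A telescoping identity bounds the covariance between Lipschitz functions of two adjacent sums of a mixing sequence. The sample can therefore be cut into short blocks with no gaps between them. The only substantial results quoted in the proof are Davydov's covariance inequality and Lyapunov's theorem for independent variables. The argument also allows slower mixing and more lags than the original theorem.

**Keywords:** Autocovariance, Covariance inequality, Normal approximation, Sample-splitting, Strong mixing.

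## 1 Introduction

Deciding whether a time series is stationary or has a unit root is a basic step in modelling economic data. The tests of Dickey & Fuller (1979) take the unit root as the null hypothesis, and that of Kwiatkowski et al. (1992) reverses the two roles. Chang, Cheng & Yao (2022), hereafter CCY, also test a stationary null, and do so without a model. They reject when the sample autocovariances in the second half of the series are large, and use the first half to set the critical value. The level of their test rests on a normal approximation, their Theorem 1.

That theorem reduces to a central limit theorem with two awkward features. The summands are not stationary, and each involves a window of observations that may widen with the sample size. The classical treatment of mixing sums (Rosenblatt, 1956; Ibragimov, 1962) separates long blocks by gaps and shows that the gaps can be discarded. Later approaches include Stein's method (Bolthausen, 1982) and Lindeberg's method (Rio, 1997; Neumann, 2013). Francq & Zakoïan (2005) treat arrays whose range of dependence grows with the sample size. The proof of CCY is in an online supplement, which we have not been able to consult. As we recall it, it combines the Berry–Esseen bound of Sunklodas (1984) with tail inequalities for mixing sums. We know of no later proof.

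The proof given here uses no limit theorem for dependent variables. It needs no gaps, truncation, tail bounds or Rosenthal-type inequalities, and there are no exponents to balance. One covariance bound is applied twice, to show that the variances of adjacent blocks nearly add and that their characteristic functions nearly multiply. The widening window does no harm, because lag $k$ enters with the autocovariance $\gamma(k)$ as its weight. The blocks can then have length $\log n$, and the triangle inequality is enough to verify Lyapunov's condition.

Two ideas are borrowed. Comparing adjacent blocks with independent copies through a covariance bound is the method of Newman (1980) for associated variables. Arab & Oliveira (2017) extended it to a class of weakly dependent variables. Expanding a function of a partial sum into increments before applying a mixing inequality is a device of the Lindeberg method in Rio (1997). Lemma 1 below applies this device to both arguments of the covariance, which makes Newman's method available here. The lemma is elementary and we claim no priority for it.

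## 2 Main results

### 2.1 The normal approximation

A series $\{Y_t\}$ is called $I(0)$ if it has a constant mean $\mu$, finite variance, and autocovariances $\gamma(k)=\mathrm{Cov}(Y_{t+k},Y_t)$ that are free of $t$ and absolutely summable. This is the null hypothesis $H_0$. Under the alternative $H_1$, for some $d\ge1$ the difference $\nabla^dY_t$ is $I(0)$ while $\nabla^{d-1}Y_t$ is not.

Let $\bar Y$ be the mean of $Y_1,\dots,Y_n$ and put $N=\lfloor n/2\rfloor$. For $i=1,2$ and a maximal lag $K=K(n)$, define

$$
\hat\gamma_i(k)=\frac1N\sum_{t=(i-1)N+1}^{iN-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y),\qquad
T_n=\sum_{k=0}^K\hat\gamma_2(k)^2,\qquad T_n^*=\sum_{k=0}^K\hat\gamma_1(k)^2 .
$$

Under $H_0$, set $Z_t=Y_t-\mu$, $W_{t,k}=Z_tZ_{t+k}-\gamma(k)$ and

$$
\xi_{t,k}=4\gamma(k)\,\mathrm{sgn}(t+k-N-\tfrac12)\,W_{t,k},\qquad
Q_t=\sum_{k=0}^K\xi_{t,k},\qquad S_\ell=\sum_{t=1}^\ell Q_t,\qquad B_\ell^2=E(S_\ell^2).
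$$

Write $m=2N-K$. Let $\mathcal F_a^b$ be the $\sigma$-field generated by $\{Y_t:a\le t\le b\}$, and let

$$
\alpha(\tau)=\sup_t\ \sup\{|\mathrm{pr}(A\cap A')-\mathrm{pr}(A)\mathrm{pr}(A')|:A\in\mathcal F_{-\infty}^t,\ A'\in\mathcal F_{t+\tau}^\infty\}\qquad(\tau\ge1).
$$

CCY, who write $K_0$ and $s_1$ for our $K$ and $s$, impose three conditions under $H_0$. The constants $c_1,c_2,c_3$ are positive and do not depend on $n$.

**Condition 1.** For some $s\in(2,3]$, $E(|Y_t|^{2s})\le c_1$ whenever $1\le t\le n$.

**Condition 2.** For some $\beta_1>2s(s-1)/(s-2)^2$, $\alpha(\tau)\le c_2\tau^{-\beta_1}$ whenever $\tau\ge1$.

**Condition 3.** $B_\ell^2\ge c_3\ell$ whenever $\ell\ge1$.

In place of Condition 2 we need only Ibragimov's condition

$$
\sum_{\tau=1}^\infty\alpha(\tau)^{1-2/s}<\infty. \tag{1}
$$

**Theorem 1.** *Assume $H_0$, Conditions 1 and 3, and (1), and let $K=o(n^{1/4})$. Then $2N(T_n-T_n^*)/B_m\to\mathcal N(0,1)$ in distribution, and*

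$$
\sup_{u\in\mathbb R}\left|\mathrm{pr}\big(\sqrt n\,T_n>u+\sqrt n\,T_n^*\big)-1+\Phi\!\left(\frac{2Nu}{B_m\sqrt n}\right)\right|\to0. \tag{2}
$$

Theorem 1 of CCY asserts (2), with the supremum over $u>0$, under Conditions 1–3 and $K=o(n^\xi)$, where

$$
\xi=\min\left\{\frac{s-2}{4s},\ \frac{(\beta-1)(s-2)}{(2\beta+2)s}\right\},\qquad \beta=\frac{\beta_1(s-2)^2}{2s(s-1)} .
$$

This is a special case of Theorem 1 above. Indeed $\xi\le1/12$, and Condition 2 implies (1) because $\beta_1(1-2/s)>2(s-1)/(s-2)>1$. For $s=3$, condition (1) holds with any polynomial rate $\beta_1>3$, whereas Condition 2 requires $\beta_1>12$. A remark in §S3 further extends the range of lags to $K=o(n^{1/2})$.

### 2.2 Reduction to a linear statistic

Theorem 1 follows from two propositions, proved in §S2 and §S3. Both assume $H_0$, Condition 1, (1) and $K\le N$.

**Proposition 1.** *If Condition 3 also holds, then $S_m/B_m\to\mathcal N(0,1)$ in distribution.*

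**Proposition 2.** $2N(T_n-T_n^*)=S_m+O_{\rm p}\{(K+1)^2\}$.

Since $B_m^2\ge c_3N$, the remainder in Proposition 2 is $o_{\rm p}(B_m)$ when $K=o(n^{1/4})$. Slutsky's lemma gives the first assertion of Theorem 1. The distribution functions then converge uniformly because $\Phi$ is continuous, and evaluating them at $2Nu/(B_m\sqrt n)$ gives (2).

### 2.3 Size and power of the test

For completeness we record the consequences for the test. Nothing in this subsection is used for Theorem 1.

Let $z_{1-\phi}$ be the $(1-\phi)$-quantile of $\mathcal N(0,1)$ and let $\hat B_m$ estimate $B_m$. CCY reject $H_0$ at level $\phi$ when $T_n$ exceeds

$$
\mathrm{cv}_\phi=\{T_n^*+z_{1-\phi}\hat B_m/(2N)\}\,I(\mathcal T)+0.1(\log N)\,I(\mathcal T^c),
$$

where $\mathcal T$ is an event that screens for stationarity. The alternatives considered are

$$
\nabla^dY_t=\mu_d+\sum_{j=0}^\infty\psi_j\epsilon_{t-j},\qquad \sum_{j=0}^\infty|\psi_j|<\infty, \tag{3}
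$$

with independent centred $\epsilon_t$ of common variance $\sigma^2>0$. Put $\Psi=\sum_j\psi_j$.

**Theorem 2.** *(i) Under the assumptions of Theorem 1, if $\mathrm{pr}(\mathcal T)\to1$ and $\hat B_m/B_m\to1$ in probability, then $\mathrm{pr}(T_n>\mathrm{cv}_\phi)\to\phi$.*

*(ii) Let (3) hold with $\{\epsilon_t^2\}$ uniformly integrable and $(\mu_d,\Psi)\ne(0,0)$. If $\mathrm{pr}(\mathcal T^c)\to1$, then $\mathrm{pr}(T_n>\mathrm{cv}_\phi)\to1$.*

The two provisos in (ii) are not written in Theorem 2 of CCY. The first holds for identically distributed innovations, and the second says that the unit root does not cancel. If either is dropped, $T_n$ can stay bounded for fixed $K$:

- A random walk with steps $\pm t$, each of probability $1/(2t^2)$, and zero steps otherwise, is eventually constant.
- Gaussian white noise plus an independent nondegenerate Gaussian level satisfies $H_1$ with $d=1$ and $\mu_1=\Psi=0$.

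## Supplementary material

In §§S1–S3 we assume $H_0$, Condition 1, (1) and $K\le N$. The letter $C$ denotes constants that do not depend on $n$ or on any time, lag or block index. We write $\|\cdot\|_q$ for the $L^q$ norm, and $\mathrm{Cov}(U,V)=E(UV)-E(U)E(V)$ also for complex variables. Set $\alpha(\tau)=1$ for $\tau\le0$, and $\rho(\tau)=\alpha(\tau)^{1-2/s}$ for all integers $\tau$.

### S1 A covariance inequality for adjacent sums

We quote two textbook results.

*Davydov's inequality* (Davydov, 1968; Hall & Heyde, 1980, Corollary A.2). Let $U$ be $\mathcal F_{-\infty}^a$-measurable and $V$ be $\mathcal F_b^\infty$-measurable, and let $q,r>1$ with $1/q+1/r<1$. Then

$$
|\mathrm{Cov}(U,V)|\le32\,\alpha(b-a)^{1-1/q-1/r}\|U\|_q\|V\|_r. \tag{4}
$$

The constant is 8 for real variables, and 32 covers complex ones. For $b\le a$ the bound follows from Hölder's inequality.

*Lyapunov's theorem* (Billingsley, 1995, Theorem 27.3). For each $n$ let the finitely many variables $X_{n,j}$ be independent and centred. If $\sum_jE(X_{n,j}^2)\to1$ and $\sum_jE(|X_{n,j}|^s)\to0$ for some $s>2$, then $\sum_jX_{n,j}\to\mathcal N(0,1)$ in distribution.

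**Lemma 1.** *Let $\{U_i\}$ and $\{V_j\}$ be finite families of real variables in $L^s$, where $U_i$ is $\mathcal F_{-\infty}^{a_i}$-measurable and $V_j$ is $\mathcal F_{b_j}^\infty$-measurable. If $f:\mathbb R\to\mathbb C$ has Lipschitz constant $\Lambda$, then*

$$
\Big|\mathrm{Cov}\Big\{f\Big(\sum_iU_i\Big),f\Big(\sum_jV_j\Big)\Big\}\Big|\le32\Lambda^2\sum_{i,j}\rho(b_j-a_i)\|U_i\|_s\|V_j\|_s .
$$

*Proof.* Relabel so that $a_1\le a_2\le\cdots$ and $b_1\ge b_2\ge\cdots$. Put

$$
U_i'=f(U_1+\dots+U_i)-f(U_1+\dots+U_{i-1}),
$$

and define $V_j'$ in the same way. By the ordering, $U_i'$ is $\mathcal F_{-\infty}^{a_i}$-measurable and $V_j'$ is $\mathcal F_{b_j}^\infty$-measurable. Also $|U_i'|\le\Lambda|U_i|$ and $|V_j'|\le\Lambda|V_j|$. The sums telescope, so the covariance in question equals $\sum_{i,j}\mathrm{Cov}(U_i',V_j')$. Apply (4) with $q=r=s$ to each term. $\square$

We also need some simple bounds. Since $s\le3$, (4) with $q=r=2s$ gives $|\gamma(k)|\le C\alpha(k)^{1-1/s}\le C\rho(k)^2$. Since $\rho$ is nonincreasing, (1) gives $k\rho(k)\le C$. Hence, again by (1),

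$$
\sum_{k\ge0}(k+1)|\gamma(k)|<\infty,\qquad \sum_{h\ge0}\rho(h-k)\le C(k+1)\quad(k\ge0). \tag{5}
$$

Condition 1 and the Cauchy–Schwarz inequality give $\|W_{t,k}\|_s\le C$ for $1\le t\le n-k$. Thus, for $1\le t\le m$,

$$
\|\xi_{t,k}\|_s\le C|\gamma(k)|,\qquad \|Q_t\|_s\le C. \tag{6}
$$

### S2 Proof of Proposition 1

Let $p=\lceil\log n\rceil$ and cut $\{1,\dots,m\}$ into $J=\lceil m/p\rceil$ consecutive blocks of length at most $p$. Let $D_j$ be the sum of $Q_t$ over block $j$, and put $P_j=D_1+\dots+D_j$, so that $P_J=S_m$.

Apply Lemma 1 to $P_{j-1}$ and $D_j$. The first family consists of the $\xi_{t,k}$ with $t$ before block $j$, which are $\mathcal F_{-\infty}^{t+k}$-measurable. The second consists of the $Q_u$ with $u$ in block $j$, which are $\mathcal F_u^\infty$-measurable. At most $\min(h,p)$ of the pairs $(t,u)$ have $u-t=h$. So by (6),

$$
|\mathrm{Cov}\{f(P_{j-1}),f(D_j)\}|\le C\Lambda^2\sum_{h\ge1}\min(h,p)\,\omega(h),\qquad \omega(h)=\sum_{k\ge0}|\gamma(k)|\,\rho(h-k).
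$$

The sequence $\omega$ does not depend on $n$ and is summable by (5). By dominated convergence, $\sum_h\min(h,p)\,\omega(h)=o(p)$. Since $Jp\le Cn\le CB_m^2$ by Condition 3, there are $\delta_n\to0$, not depending on $f$, such that

$$
\sum_{j=2}^J|\mathrm{Cov}\{f(P_{j-1}),f(D_j)\}|\le\delta_n\Lambda^2B_m^2. \tag{7}
$$

Taking $f(x)=x$ in (7) gives

$$
\Big|B_m^2-\sum_{j=1}^JE(D_j^2)\Big|=2\Big|\sum_{j=2}^J\mathrm{Cov}(P_{j-1},D_j)\Big|\le2\delta_nB_m^2. \tag{8}
$$

Now take $f(x)=\exp(\mathrm i\theta x/B_m)$ for a fixed real $\theta$, so that $\Lambda=|\theta|/B_m$. We have

$$
Ef(P_j)=Ef(P_{j-1})\,Ef(D_j)+\mathrm{Cov}\{f(P_{j-1}),f(D_j)\},\qquad |Ef(D_j)|\le1.
$$

Iterating this identity and using (7) yields

$$
\Big|E\exp(\mathrm i\theta S_m/B_m)-\prod_{j=1}^JE\exp(\mathrm i\theta D_j/B_m)\Big|\le\delta_n\theta^2. \tag{9}
$$

The product is the characteristic function of a sum of independent copies of the centred variables $D_j/B_m$. By (8), the variance of that sum tends to 1. By (6) and the triangle inequality, $\|D_j\|_s\le Cp$, whence

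$$
\sum_{j=1}^JE(|D_j/B_m|^s)\le Cp^{s-1}n^{1-s/2}\to0 .
$$

By Lyapunov's theorem the product tends to $\exp(-\theta^2/2)$, and (9) completes the proof. $\square$

### S3 Proof of Proposition 2

Put $\bar Z=\bar Y-\mu$ and $e_i(k)=N\{\hat\gamma_i(k)-\gamma(k)\}$. Expanding the squares gives

$$
2N(T_n-T_n^*)=4\sum_{k=0}^K\gamma(k)\{e_2(k)-e_1(k)\}+\frac2N\sum_{k=0}^K\{e_2(k)^2-e_1(k)^2\}. \tag{10}
$$

With $t$ running over $(i-1)N<t\le iN-k$, we have $e_i(k)=A_i(k)+R_i(k)$, where

$$
A_i(k)=\sum_tW_{t,k},\qquad R_i(k)=-k\gamma(k)-\bar Z\sum_t(Z_t+Z_{t+k})+(N-k)\bar Z^2 .
$$

As $\gamma$ is absolutely summable, a sum of at most $n$ consecutive $Z_t$ has second moment at most $Cn$. Together with (5) and the Cauchy–Schwarz inequality, this gives $E|R_i(k)|\le C$. By (4), $|\mathrm{Cov}(W_{t,k},W_{t+h,k})|\le C\rho(h-k)$ for $h\ge0$. So (5) gives $E\{A_i(k)^2\}\le CN(k+1)$. Therefore

$$
\frac1N\sum_{k=0}^Ke_i(k)^2\le\frac2N\sum_{k=0}^KA_i(k)^2+\frac2N\Big\{\sum_{k=0}^K|R_i(k)|\Big\}^2=O_{\rm p}\{(K+1)^2\}, \tag{11}
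$$

which bounds the second term of (10).

For the first term, observe that

$$
\sum_{t=1}^m\mathrm{sgn}(t+k-N-\tfrac12)W_{t,k}=A_2(k)-A_1(k)+\sum_{t=N-k+1}^NW_{t,k}-\sum_{t=m+1}^{2N-k}W_{t,k}.
$$

The last two sums contain $K$ terms in all. The left side therefore differs from $e_2(k)-e_1(k)$ by at most $C(K+1)$ in $L^1$. Multiplying by $4\gamma(k)$ and summing over $k$ shows that the first term of (10) is $S_m+O_{\rm p}(K+1)$. $\square$

This completes the proof of Theorem 1.

*Remark.* Theorem 1 remains true for $K=o(n^{1/2})$. For $1\le h\le k$, (4) with $q=2s$ and $r=2s/3$ gives

$$
|\mathrm{Cov}(W_{t,k},W_{t+h,k})|=|\mathrm{Cov}(Z_t,\,Z_{t+h}Z_{t+k}Z_{t+h+k})-\gamma(k)^2|\le C\rho(h)+\gamma(k)^2 .
$$

Using this bound for $1\le h\le k$, and the earlier one otherwise, gives $E\{A_i(k)^2\}\le CN$. The bound in (11), and hence the remainder in Proposition 2, improves to $O_{\rm p}(K+1)$.

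### S4 Proof of Theorem 2

(i) On $\mathcal T$ the test rejects exactly when $2N(T_n-T_n^*)/B_m>z_{1-\phi}\hat B_m/B_m$. Apply Theorem 1 and Slutsky's lemma.

(ii) Let $h=\lfloor N/(2d)\rfloor$ and write $(1+z+\dots+z^{h-1})^d=\sum_jw_jz^j$. Then $0\le w_j\le h^{d-1}$, $\sum_jw_j=h^d$, and $w_j=0$ for $j\ge dh$. By (3), the $d$th difference at step $h$ is

$$
G_t=\sum_{j=0}^d(-1)^j\binom dj(Y_{t-jh}-\bar Y)=\sum_jw_j\nabla^dY_{t-j}=\mu_dh^d+\sum_{j\ge0}\pi_j\epsilon_{t-j},
$$

where $\pi_j=\sum_{i=0}^jw_i\psi_{j-i}$. We have $\max_j|\pi_j|\le Ch^{d-1}$ and $\sum_j|\pi_j|\le Ch^d$, so $v^2=\sum_j\pi_j^2\le Ch^{2d-1}$.

Let $\mathcal I=\{N+dh+1,\dots,2N\}$, which has at least $N/2$ elements. We claim that

$$
\max_{t\in\mathcal I}\mathrm{pr}(|G_t|\le n^{1/4})\to0. \tag{12}
$$

If $\mu_d\ne0$, this follows from Chebyshev's inequality. Otherwise $\Psi\ne0$, and

$$
\sum_{j<2dh}\pi_j=\sum_{i<dh}w_i\sum_{l<2dh-i}\psi_l=h^d\{\Psi+o(1)\}.
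$$

The Cauchy–Schwarz inequality then gives $v^2\ge h^{2d-1}/C$ for large $n$, so $\max_j|\pi_j|/v\to0$. With uniform integrability, this verifies Lindeberg's condition for the independent summands $\pi_j\epsilon_{t-j}/(\sigma v)$. Hence $G_t/(\sigma v)\to\mathcal N(0,1)$ in distribution along every sequence $t=t_n\in\mathcal I$ (Billingsley, 1995, Theorem 27.2, after dropping a tail of the series with negligible variance). Since $n^{1/4}=o(v)$, (12) follows.

By (12) and Markov's inequality, with probability tending to one at least $N/4$ indices $t\in\mathcal I$ have $G_t^2>n^{1/2}$. The first expression for $G_t$ and Minkowski's inequality give $\sum_{t\in\mathcal I}G_t^2\le4^dN\hat\gamma_2(0)$. Hence, with probability tending to one,

$$
T_n\ge\hat\gamma_2(0)^2\ge16^{-d-1}n>0.1\log N .
$$

The right side equals $\mathrm{cv}_\phi$ on $\mathcal T^c$. $\square$
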